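# CONSERVATION LAWS FOR TIME-VARYING GRAPHICAL MODELS UNDER LOCAL DYNAMICS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Methods for time-varying networks seek the time regions in which a partial correlation is exactly zero. We ask which changes are possible when the dependence over time is generated by the network itself. We consider continuous-time systems, with linear drift or Gaussian marginals, whose partial correlations vanish off a fixed graph. Each node responds to the current state of the nodes within distance $r$, with arbitrary time-varying coefficients. Such systems obey conservation laws. In a connected network with nonnegative partial correlations and one cycle not generated by cycles of length at most $2r+2$, no edge can appear or strengthen unless another weakens. If the graph has girth at least $4r+2$, no edge on a cycle of the network ever appears or disappears. If in addition all degrees are at least three at one time, every partial correlation is constant. Under the same girth condition, we characterize the possible changes exactly for a connected branching core with shallow trees attached. We also quantify the loss of sparsity that a change forces, for well-conditioned networks of large girth with bounded degrees of at least three and edges bounded away from zero. Finally, on graphs of large girth and minimum degree three, no local jump process can move a nondegenerate finite-state Markov random field while keeping it Markov on the graph.

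*Key words and phrases:* Conservation law; Dynamic network; Interacting diffusion; Markov random field; Null region; Partial correlation.

## 1. Introduction

When brain regions or genes are observed over time, a central question is when an association switches on or off. A standard formulation lets each partial correlation vary with time and seeks its null region, the set of times at which it is exactly zero. Xue, Shu and Qu (2020) estimate these regions by penalized splines and apply their method to fMRI data. Related methods include Zhou, Lafferty and Wasserman (2010) and Lu, Kolar and Liu (2018) for continuous data, and Kolar and Xing (2009) for discrete data.

These methods describe the distribution at each time. Xue et al. (2020) treat the errors as independent over time and leave longitudinal dependence for future work. Bai and Wu (2023) allow general weak dependence in correlation networks. In the motivating applications, however, the dependence has a specific source: each node responds to the nodes it is wired to, as in dynamic causal models (Friston, Harrison and Penny 2003). It is natural to suppose that changing these couplings makes edges of a sparse partial correlation network appear and disappear. We ask whether any local mechanism can do this.

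It is known that particular local dynamics destroy conditional independence; see van Enter et al. (2002) and Mogensen and Hansen (2022). Boege et al. (2024) study which conditional independences a drift graph forces in equilibrium. Lacker, Ramanan and Wu (2021) prove that the trajectories of locally interacting diffusions form a second-order Markov random field. They give a Gaussian example in which the fixed-time marginals do not, and ask whether there are nontrivial cases in which the marginal Markov property propagates. These results leave open what happens when the coefficients are tuned to preserve sparsity. The room for tuning is large, since the coefficients are arbitrary functions of time and can far outnumber the edges.

We show that no tuning escapes certain conservation laws. For systems with linear drift or Gaussian marginals, each hole in the graph gives a conserved quantity, and so does each pair of nodes at which the network branches in three directions. On graphs without short cycles, these laws fix the 2-core of the network and the correlations among its junctions. We prove that they are the only restrictions when the core is connected, has a junction and carries only shallow trees. This answers the first-order case of the question of Lacker et al. (2021) for Gaussian marginals on such graphs. For large girth and minimum degree three, we also prove a quantitative version and a version for Ising and other finite-state models.

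Several ideas come from other fields. The matrix equation that we study is an $L$–$A$–$B$ triple in the sense of Manakov (1976). Our first invariant is a graph version of the Floquet curve of Dubrovin, Krichever and Novikov (1976), which we combine with the walk expansion of Malioutov, Johnson and Willsky (2006). Krichever and Novikov (1999) observe that fourth-order operators on the trivalent tree admit nontrivial deformations of this kind, whereas second-order operators do not. This is the closest precedent for Corollary 2. The role of the number three comes from the identifiability of latent variables with three views (Kruskal 1977; Chang 1996; Allman, Matias and Rhodes 2009). The construction in Theorem 5(b) is a truncated escorting flow (Vaikuntanathan and Jarzynski 2008).

Section 2 introduces the model. Section 3 presents the conservation laws and their converse. Section 4 treats approximate sparsity and discrete networks. Section 5 gives examples, and Section 6 discusses the scope of the results. All proofs follow the discussion.

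## 2. Time-varying networks with local dynamics

Let $y(t)=(y_1(t),\dots,y_p(t))^\top$, $t\in[0,1]$, have mean zero and positive definite covariance $\Sigma(t)$. Write
$$\Omega(t)=\Sigma(t)^{-1},\qquad \rho^{ij}(t)=-\Omega_{ij}(t)/\{\Omega_{ii}(t)\Omega_{jj}(t)\}^{1/2}.$$
The *network* $G(t)$ has an edge $ij$ when $\rho^{ij}(t)\ne0$. The *null region* of the pair is $E^{ij}=\{t:\rho^{ij}(t)=0\}$.

Fix a *wiring graph* $\Gamma$ on the $p$ nodes, with graph distance $d$, and an integer $r\ge1$. A matrix $X$ has *range* $k$ if $X_{ab}=0$ whenever $d(a,b)>k$. The *girth* of $\Gamma$ is the length of its shortest cycle. A dot denotes a time derivative, and $\|\cdot\|$ is the operator norm. We use the following conditions.

**C1:** The process satisfies
$$y(t)=y(0)+\int_0^t b\{s,y(s)\}\,ds+W(t),\qquad \int_0^1\big[\mathrm E|b\{s,y(s)\}|^2\big]^{1/2}ds<\infty.$$
Here $W$ is a square-integrable martingale in a filtration to which $y$ is adapted, and $\mathrm E\{W(t)W(t)^\top\}=\int_0^tQ(s)\,ds$. Each $b_a(t,\cdot)$ depends only on the coordinates within distance $r$ of $a$, and $Q(t)$ has range $r-1$.

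**C2:** Either $b(t,\cdot)$ is linear for every $t$, or $y(t)$ is Gaussian for every $t$.

**C3:** For every $t$, $G(t)\subset\Gamma$. That is, $\Omega(t)$ has range one.

Condition C1 expresses locality. For $r=1$, each node responds to its neighbors and the noises are uncorrelated. Condition C2 allows non-Gaussian noise with linear drift, or nonlinear drift with Gaussian marginals. Condition C3 is exact sparsity, and it lets edges of $\Gamma$ switch on and off. We call $\Sigma(\cdot)$ *$r$-realizable* if it is the covariance function of a process satisfying C1–C3.

**Lemma 1.** *Under C1 and C2, $\Sigma$ is absolutely continuous, the matrix $A=\mathrm E(by^\top)\Omega$ has range $r$, and almost everywhere*
$$\dot\Sigma=A\Sigma+\Sigma A^\top+Q.\tag{2.1}$$
*An absolutely continuous positive definite function $\Sigma$ satisfying C3 is $r$-realizable if and only if, for some integrable $B(t)$ of range $r$, almost everywhere*
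$$\dot\Sigma=B\Sigma+\Sigma B^\top,\qquad\text{equivalently}\qquad-\dot\Omega=\Omega B+B^\top\Omega.\tag{2.2}$$

## 3. Conservation laws

### 3.1 Networks with a hole

Call a cycle of $\Gamma$ *short* if its length is at most $2r+2$. A cycle is a *hole* if it is not an integer combination of oriented short cycles.

A *phase* assigns a complex number $\chi_{ab}=1/\chi_{ba}$ of modulus one to each directed edge, with product one around every short cycle. Put $\chi_{aa}=1$ and $\Omega^\chi=(\Omega_{ab}\chi_{ab})$. The ratio
$$Z_\chi(t)=\det\Omega^\chi(t)\big/\det\Omega(t)$$
depends only on the partial correlations.

**Theorem 1.** *Under C1–C3, $Z_\chi(t)$ is constant on $[0,1]$ for every phase $\chi$.*

**Corollary 1.**

*(a) Assume C1–C3. Suppose that $0\le\rho^{ab}(t_0)\le\rho^{ab}(t_1)$ for all pairs $a\ne b$, where $t_0$ and $t_1$ are in either order. Then equality holds on every component of $G(t_1)$ that contains a hole.*

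*(b) Let $\Gamma$ be connected and contain a hole, and fix an edge $ij$. For Lebesgue-almost every choice of partial correlations on the other edges, no $r$-realizable function keeps them fixed while $\rho^{ij}$ varies.*

These results permit triangles, cliques and arbitrary degrees. A single hole constrains its whole component.

### 3.2 Branch nodes

The *arms* of a node $i$ are the connected components of the subgraph of $\Gamma$ induced on $\{a:0<d(i,a)\le2r\}$. At a given time, a *probe* of an arm is a vector $u$, supported on the nodes of that arm within distance $r$ of $i$, such that
$$(\Omega u)_a=0\quad\text{whenever }0<d(i,a)<r.$$
Its *flux* is $\phi(u)=(\Omega u)_i$. The arm is *open* if some probe has nonzero flux. A *branch node* is a node with at least three open arms.

An open arm carries dependence from $i$ out to distance $r$. For an arm to be open, it suffices that a path of $G(t)$ leads from $i$ through the arm to distance $r$, and that either the ball of radius $2r$ induces a tree or all partial correlations are nonnegative. We verify this in Section S3.

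**Theorem 2.** *Under C1–C3, the following holds for almost every $t$. If $i$ and $j$ are branch nodes at time $t$, then*
$$\frac{d}{dt}\operatorname{Corr}\{y_i(t),y_j(t)\}=0.$$
*If all their neighbors in $G(t)$ are also branch nodes, then $\dot\rho^{ij}(t)=0$.*

Nothing is assumed about the shape of $\Gamma$ away from these nodes, or about the distance between $i$ and $j$.

### 3.3 Networks without short cycles

The *core* (2-core) of a graph is its largest subgraph of minimum degree at least two. It contains every cycle. A *junction* is a node of degree at least three in the core.

The edges of a core $\mathcal C$ split into *chains*. A chain is either a path, possibly closed, whose ends are junctions and whose other nodes are not, or a cycle that is an entire component of $\mathcal C$. The *interior* of a chain consists of its nodes that are not junctions.

Let $\tilde\Omega=(\Sigma_{\mathcal C\mathcal C})^{-1}$ be the precision matrix of the core variables. For a chain $\ell$ with ends $i,j$ and interior $U$, define its *strength* as
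$$\theta_\ell=\frac{(\Sigma_{ii}\Sigma_{jj})^{1/2}\prod_{ab\in\ell}\Omega_{ab}}{\det\tilde\Omega_{UU}}.\tag{3.1}$$
The square-root factor is omitted for a cycle without junctions, and an empty determinant equals one.

**Theorem 3.** *Assume C1–C3, and let $\Gamma$ have girth at least $4r+2$. Then the core of $G(t)$ is the same for all $t\in[0,1]$. The correlation matrix of its junctions and the strengths of its chains are constant.*

**Corollary 2.** *Under the assumptions of Theorem 3, if $ij$ lies on a cycle of $G(t)$ at one time, then $E^{ij}=\emptyset$. If $G(t)$ has minimum degree at least three at one time, then every $\rho^{ij}$ is constant on $[0,1]$.*

No genericity is required of the weights or the dynamics. The next theorem gives a setting in which there are no further restrictions.

**Theorem 4.** *Let $\Gamma$ be connected with girth at least $4r+2$. Suppose that its core $\mathcal C$ has a junction, and that every node is within distance $r-1$ of $\mathcal C$. Let $\Sigma$ be absolutely continuous and positive definite, and satisfy C3, with $\mathcal C\subset G(t)$ for some $t$. Then $\Sigma$ is $r$-realizable if and only if the correlation matrix of the junctions of $\mathcal C$ and the strengths of its chains are constant.*

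In this setting, the edges outside the core can switch on and off freely. Along a chain, strength can be traded between edges, but none of them can vanish. When $\Gamma=\mathcal C$, applying the theorem with $r=1$ shows that range $r$ achieves nothing beyond what nearest neighbors achieve.

## 4. Approximate sparsity and discrete networks

### 4.1 Approximate sparsity

We now drop C3 and measure its failure by the *leakage*
$$\epsilon=\sup_t\max_a\Big\{\sum_{b:\,d(a,b)>1}\rho^{ab}(t)^2\Big\}^{1/2}.$$
The process has *speed at most* $\Lambda$ if $\|A(t)\|\le\Lambda$ and $\|Q(t)\|\le\Lambda$ in (2.1).

**Theorem 5.**

*(a) Let $\Gamma$ have degrees between $3$ and $d_{\max}$ and girth at least $2r+3$. Assume C1 and C2 with speed at most $\Lambda$. Suppose that at all times the eigenvalues of $\Omega$ lie in $[1/M,M]$ and $|\rho^{ab}|\ge\delta>0$ on every edge of $\Gamma$. Then, for every edge $ij$ and all $s,t$,*
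$$|\rho^{ij}(t)-\rho^{ij}(s)|\le C^r(1+\Lambda)\,\epsilon,$$
*where $C$ depends only on $d_{\max}$, $M$ and $\delta$.*

*(b) Let $\Gamma$ be any graph. Let $\Omega^*(t)$ be absolutely continuous, of range one, with eigenvalues in $[1/M,M]$ and $\|\dot\Omega^*\|\le L$. For every $\Lambda\ge4M^5L>0$, there is a Gaussian process satisfying C1 and C2, with speed at most $\Lambda$, such that*
$$\sup_t\|\Omega(t)-\Omega^*(t)\|\le4M^6L\,(1-M^{-2})^r/\Lambda.$$

Thus, for the networks in part (a) and large $\Lambda$, the least leakage compatible with a change of fixed size lies between $c_1^r/\Lambda$ and $Cc_2^r/\Lambda$. The constants, with $0<c_1\le c_2<1$, do not depend on $p$.

### 4.2 Discrete networks

Let each node take values in a finite set with at least two elements. A *jump process of range $r$* has a generator that is a sum over node sets $S$ of diameter at most $r$. The term for $S$ changes only $x_S$, at rates that depend only on $(t,x_S)$ and are integrable in $t$.

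A *Markov field on $\Gamma$* is a distribution $\mu(x)\propto\prod_{ab\in\Gamma}\psi_{ab}(x_a,x_b)$ with all $\psi_{ab}>0$. It is *nondegenerate* if every matrix $\psi_{ab}$ is nonsingular. For an Ising model, this means that every edge has nonzero coupling.

**Theorem 6.** *Let $\Gamma$ have minimum degree at least three and girth at least $5r+10$. Suppose that the marginals $\mu_t$, $t\in[0,1]$, of a jump process of range $r$ are Markov fields on $\Gamma$, and that one of them is nondegenerate. Then $\mu_t$ does not depend on $t$.*

In particular, neither the couplings nor the external fields of such an Ising model can change.

## 5. Examples

**Example 1 (shortcuts and lattices).** Suppose that an edge lies on no short cycle, as for an isolated shortcut between distant parts of a clustered network. Every cycle through this edge is a hole, although the dynamics may use the edge freely. A cycle that winds around a periodic lattice of side greater than $2r+2$ is also a hole. Corollary 1 applies to both.

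**Example 2 (the order of the range is sharp).** There are connected regular graphs of fixed degree at least three whose girth and diameter are both of order $\log p$ (Lubotzky, Phillips and Sarnak 1988). If all edges are present at some time, Corollary 2 shows that changing any partial correlation requires $r\ge c\log p$. Once $r$ reaches the diameter, $B=\dot\Sigma\Omega/2$ realizes every absolutely continuous path satisfying C3.

**Example 3 (girth cannot be omitted from Corollary 2).** On a large two-dimensional periodic lattice, let $\Omega=J\otimes I+I\otimes J_0$. Here $J$ and $J_0$ are positive definite periodic tridiagonal matrices, and $J_0$ has constant diagonals. Let $J$ follow the Toda flow $\dot J=PJ-JP$, where $P_{k,k+1}=-P_{k+1,k}=J_{k,k+1}$. Then (2.2) holds with $B=P\otimes I$, which has range one. The partial correlations in the second direction change whenever the diagonal of $J$ does.

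**Example 4 (locality cannot be replaced by few inputs).** Attach two copies of one weighted tree to a node, each by a single edge to its root. Rotate each pair of corresponding coordinates by the angle $t$. This uses one distant input per node. It preserves the precision matrix within the copies and rotates the two attaching weights, so correlations between branch nodes can change.

## 6. Discussion

A sparse time-varying graphical model and a local model of longitudinal dependence cannot be specified separately. On graphs of large girth, their combination excludes the appearance or disappearance of any edge on a cycle, which is the kind of event that dynamic model selection aims to find. This does not contradict the theory of Xue et al. (2020), because independent snapshots can have any covariance function. It restricts the interpretation. On such a graph, a changing core means that the zeros are only approximate, or that the system violates C1 or C2, for instance through distant inputs or hidden variables.

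Theorem 5 shows that approximate zeros can be a harmless explanation. When a system relaxes much faster than its network changes, the sparse model is a good approximation. The appropriate target is then the region where a partial correlation is below a threshold.

Our results concern continuous time and drifts that depend on the current observed state. They do not cover memory, or nonlinear drift with non-Gaussian continuous marginals. For graphs with short cycles, Theorems 1 and 2 give necessary conditions only, and a full characterization remains open.

## Supplementary Materials

### S1. Proof of Lemma 1

Integration by parts gives $\dot\Sigma=\mathrm E(by^\top)+\mathrm E(yb^\top)+Q$, which is (2.1). If $b$ is linear, then $A$ is its coefficient matrix. If $y(t)$ is Gaussian and $b_a$ depends only on $y_S$, then conditioning on $y_S$ gives
$$\mathrm E(b_ay^\top)=\mathrm E(b_ay_S^\top)\Sigma_{SS}^{-1}\Sigma_{S\cdot}.$$
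Multiplying by $\Omega$ shows that row $a$ of $A$ is supported on $S$. Under C3, the matrix $B=A+Q\Omega/2$ is integrable, has range $r$ and satisfies (2.2).

Conversely, given $B$, solve $dy=(B-\Omega/2)y\,dt+dW$ with standard Brownian noise and $y(0)\sim N\{0,\Sigma(0)\}$. Its covariance and $\Sigma$ solve the same linear differential equation with the same initial value, so they coincide. ∎

### S2. Proofs of Theorem 1 and Corollary 1

For $d(a,b)\le r+1$, define $\chi_{ab}$ as the product of the phases along any walk from $a$ to $b$ of length at most $r+1$. Two such walks form a closed walk that decomposes into short cycles and backtracks, so the choice does not matter. Write $X^\chi=(X_{ab}\chi_{ab})$ for matrices of range $r+1$.

If $d(a,c)+d(c,b)\le r+1$, then $\chi_{ac}\chi_{cb}=\chi_{ab}$. Hence (2.2) gives
$$-\dot\Omega^\chi=\Omega^\chi B^\chi+(B^\top)^\chi\Omega^\chi.$$
By Jacobi's formula, $(d/dt)\det\Omega^\chi=-2\operatorname{tr}(B)\det\Omega^\chi$. The same equation holds for $\det\Omega$. Their ratio is therefore constant, which proves Theorem 1.

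Next, every hole admits a phase whose product around it differs from one. Indeed, the hole is nonzero in the quotient of the integer cycle group by the short cycles. This quotient is a finitely generated abelian group, so some character is nontrivial on the hole. Set $\chi=1$ on a spanning forest, and give each other edge the value of this character on its fundamental cycle.

Let $R=(\rho^{ab})$ with zero diagonal. If its entries are nonnegative, then its spectral radius is below one, by the Perron–Frobenius theorem and the positive definiteness of $I-R$. Expanding $\log Z_\chi=\log\det(I-R^\chi)-\log\det(I-R)$ gives
$$\log Z_\chi=\sum_{n\ge1}\frac1n\sum_{w}\{1-\operatorname{Re}\chi(w)\}\prod_{ab\in w}\rho^{ab},\tag{S.1}$$
where $w$ runs over rooted closed walks of length $n$ and $\chi(w)$ is the product of the phases along $w$. Every term is nonnegative and nondecreasing in $R$.

For part (a), let the edge $ij$ lie in a component of $G(t_1)$ with a hole, and choose $\chi$ for this hole. Traverse $ij$, continue to the hole, go around it, and return the same way. This walk has $\chi(w)\ne1$. If $\rho^{ij}(t_0)<\rho^{ij}(t_1)$, its term in (S.1) is strictly larger at $t_1$, which contradicts Theorem 1.

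For part (b), the same walk shows that $\partial Z_\chi/\partial\rho^{ij}>0$ when all edge weights are small and positive. The numerator of this rational function is thus a nonzero polynomial. For almost every choice of the other weights, $Z_\chi$ is then a nonconstant rational function of $\rho^{ij}$. Its level sets are finite, so the continuous function $\rho^{ij}(t)$ is constant. ∎

### S3. A normal form and the proof of Theorem 2

We first record a consequence of Cramer's rule. Let $H$ be positive definite and supported on a forest, and let $\pi$ be the path from $a$ to $b$, with $k$ edges. Then
$$(H^{-1})_{ab}=(-1)^k\Big(\prod_{e\in\pi}H_e\Big)\det H_{-\pi}\big/\det H,\tag{S.2}$$
where $H_{-\pi}$ omits the nodes of $\pi$.

To check the criterion for an open arm, let $b$ be the first node of the given path at distance $r$ from $i$. For $r=1$, use the probe $e_b$. Otherwise, let $N$ be the nodes of the arm at distance less than $r$. Then $u=e_b-\Omega_{NN}^{-1}\Omega_{Nb}$, with the second term placed in the coordinates $N$, is a probe with flux $-\Omega_{iN}\Omega_{NN}^{-1}\Omega_{Nb}$. On a tree this is nonzero by (S.2). For nonnegative partial correlations, all terms of its walk expansion have the same sign, and the given path contributes a nonzero term.

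**Lemma 2.** *Assume C3, and fix a time at which (2.2) holds. For each node $i$ with at least two open arms, there are numbers $\lambda_i$ and $c_{i,\mathcal A}$, one for each arm $\mathcal A$, with the following properties.*

*(i) If $i$ has exactly two open arms, their coefficients sum to zero and all other $c_{i,\mathcal A}$ vanish. If $i$ is a branch node, all $c_{i,\mathcal A}$ vanish.*

*(ii) Define a row of range one by $\tilde B_{ii}=\lambda_i$ and $\tilde B_{ia}=c_{i,\mathcal A}\Omega_{ia}$ for $a\in\mathcal A$. For any two such nodes $i$ and $j$, possibly equal,*
$$\dot\Sigma_{ij}=(\tilde B\Sigma)_{ij}+(\tilde B\Sigma)_{ji}.$$

*Proof.* A path between different arms of $i$ must visit $i$ or reach distance $2r+1$ from $i$. Hence, for $a$ and $b$ in different arms,
$$d(a,b)\ge\min\{d(i,a)+d(i,b),\,r+1\}\quad\text{if }d(i,a)+d(i,b)\le3r+1.\tag{S.3}$$
A probe $u$ at $i$ satisfies $\Omega u=\phi(u)e_i+s_u$, where $s_u$ is supported in the same arm at distances $r$ and $r+1$ from $i$. Also, by (2.2),
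$$-u^\top\dot\Omega v=(\Omega u)^\top Bv+(\Omega v)^\top Bu.\tag{S.4}$$

*Step 1: one node.* Let $u$ and $v$ be probes of different arms of $i$. By (S.3), their supports are at distance at least two. Since $\dot\Omega$ has range one, the left side of (S.4) vanishes. Again by (S.3), $s_u^\top Bv=s_v^\top Bu=0$. Therefore
$$\phi(u)(Bv)_i+\phi(v)(Bu)_i=0.\tag{S.5}$$
For any arm $\mathcal A$, take $v$ of unit flux in a different open arm. It follows that $(Bu)_i=c_{i,\mathcal A}\phi(u)$ for all probes $u$ of $\mathcal A$, where we take $c_{i,\mathcal A}=0$ if $\mathcal A$ is not open. By (S.5), the coefficients of any two open arms sum to zero. With three open arms, they must all vanish. This proves (i).

Consider the vectors supported on $\{a:0<d(i,a)\le r\}$ with $(\Omega u)_a=0$ for $0<d(i,a)<r$. Each is the sum of its restrictions to the arms, and these are probes. So each is annihilated by $B_{i\cdot}-\tilde B_{i\cdot}$. On these coordinates, that row is therefore a linear combination of the rows $\Omega_{a\cdot}$ with $0<d(i,a)<r$. All the rows involved vanish beyond distance $r$. Choosing $\lambda_i$ to match coordinate $i$, we obtain
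$$B_{i\cdot}=\tilde B_{i\cdot}+k_i^\top\Omega,\qquad\operatorname{supp}k_i\subset\{a:0<d(i,a)<r\}.\tag{S.6}$$
Thus $(B\Sigma)_{ij}=(\tilde B\Sigma)_{ij}+k_i(j)$. It remains to prove that $k_i(j)+k_j(i)=0$. Both terms vanish unless $0<d(i,j)<r$.

*Step 2: two nearby nodes.* Let $0<d(i,j)<r$. Choose a probe $u$ of unit flux in an arm $\mathcal A$ of $i$ that does not contain $j$. Likewise, choose a probe $v$ of unit flux in an arm $\mathcal A'$ of $j$ that does not contain $i$.

Let $b\in\mathcal A'$ with $d(j,b)\le r+1$. A shortest path from $j$ to $b$ stays in $\mathcal A'\cup\{j\}$, so it avoids $i$. It also stays within distance $2r$ of $i$. Hence $b$ lies in the arm of $i$ that contains $j$, which is not $\mathcal A$. Now (S.3) at $i$ gives $u^\top\dot\Omega v=0$ and $s_u^\top Bv=0$. Symmetrically, $s_v^\top Bu=0$. Equation (S.4) becomes
$$(Bv)_i+(Bu)_j=0.$$
By (S.3) at $j$, the support of $v$ is at distance at least two from $i$, and that of $s_v$ is at distance at least $r+1$. So (S.6) gives $(Bv)_i=k_i^\top(e_j+s_v)=k_i(j)$. Likewise $(Bu)_j=k_j(i)$, which proves (ii). ∎

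*Proof of Theorem 2.* For branch nodes $a$ and $b$, possibly equal, Lemma 2 gives $\dot\Sigma_{ab}=(\lambda_a+\lambda_b)\Sigma_{ab}$. The first claim follows. Under the additional assumption,
$$\dot\Omega_{ij}=-\sum_{a,b}\Omega_{ia}(\lambda_a+\lambda_b)\Sigma_{ab}\Omega_{bj}=-(\lambda_i+\lambda_j)\Omega_{ij},$$
where only branch nodes contribute to the sum. The same formula holds for $\dot\Omega_{ii}$ and $\dot\Omega_{jj}$. Hence $\dot\rho^{ij}=0$. ∎

### S4. Proofs of Theorem 3 and Corollary 2

Choose $t_0$ at which the core of $G(t)$ has the most edges, and call this core $\mathcal C$. If it is empty, there is nothing to prove. The set of times at which all edges of $\mathcal C$ are present is open in $[0,1]$. Let $\mathcal I$ be its connected component containing $t_0$. By maximality, the core of $G(t)$ equals $\mathcal C$ on $\mathcal I$.

For $t\in\mathcal I$, every edge of $G(t)$ between core nodes belongs to $\mathcal C$. Each component of the remaining nodes is a tree, attached to the core by at most one edge. So the Schur complement $\tilde\Omega$ differs from $\Omega_{\mathcal C\mathcal C}$ only on the diagonal.

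The girth assumption makes every ball of radius $2r$ a tree. A path in the core can always be continued, so each core edge at a node leads into its own open arm. Lemma 2 therefore applies to all core nodes, and every junction is a branch node.

If a core node has exactly two open arms, they contain its two core neighbors. Hence the rows of $\tilde B$ at core nodes are supported on the core, and almost everywhere on $\mathcal I$,
$$\dot\Sigma_{\mathcal C\mathcal C}=\tilde B\Sigma_{\mathcal C\mathcal C}+\Sigma_{\mathcal C\mathcal C}\tilde B^\top,\qquad-\frac{d}{dt}\tilde\Omega=\tilde\Omega\tilde B+\tilde B^\top\tilde\Omega.\tag{S.7}$$

Write $\tilde B_{ab}=c_{ab}\Omega_{ab}$ on core edges. There are no triangles, so (S.7) gives
$$-\frac d{dt}\log|\Omega_{ab}|=\lambda_a+\lambda_b+c_{ab}\tilde\Omega_{aa}+c_{ba}\tilde\Omega_{bb}.$$
Sum this over a chain $\ell$ with ends $i,j$ and interior $U$. The $c$-terms cancel at interior nodes and vanish at junctions. Thus
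$$-\frac d{dt}\log\prod_{ab\in\ell}|\Omega_{ab}|=\lambda_i+\lambda_j+2\sum_{a\in U}\lambda_a.$$
The rows of $\tilde B$ at junctions are diagonal, so $(\tilde\Omega\tilde B)_{UU}=\tilde\Omega_{UU}\tilde B_{UU}$. Consequently,
$$-\frac d{dt}\log\det\tilde\Omega_{UU}=2\sum_{a\in U}\lambda_a,\qquad\frac d{dt}\log(\Sigma_{ii}\Sigma_{jj})^{1/2}=\lambda_i+\lambda_j.$$
These identities show that $\theta_\ell$ is a nonzero constant on $\mathcal I$. For a cycle without junctions, the same calculation applies without the terms for $i$ and $j$.

With $\mathcal C$ fixed, (3.1) defines a continuous function on all of $[0,1]$. It is nonzero on the closure of $\mathcal I$, so no edge of $\mathcal C$ vanishes there. Thus $\mathcal I$ is both open and closed, and $\mathcal I=[0,1]$. The correlations between junctions are constant by Theorem 2 and absolute continuity.

Corollary 2 follows because the core contains every cycle, and because every node is a junction when the minimum degree is at least three. ∎

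### S5. Proof of Theorem 4

Necessity follows from Theorem 3. For sufficiency, note that the chain strengths are nonzero constants, so no core edge ever vanishes. As in Section S4, $\tilde\Omega-\Omega_{\mathcal C\mathcal C}$ is diagonal.

Rescaling $y$ by an absolutely continuous positive diagonal matrix $D(t)$ replaces $B$ by $DBD^{-1}+\dot DD^{-1}$. This preserves the range and the strengths. We may therefore assume that the junctions have unit variance. Their covariance matrix $\Sigma_{\mathcal J\mathcal J}$ is then constant, where $\mathcal J$ denotes the set of junctions.

*Step 1: one chain.* For a chain $\ell=(v_0,\dots,v_n)$, let $H$ be the tridiagonal matrix indexed by $0,\dots,n$ that copies the entries of $\tilde\Omega$ along the chain, except for $H_{00}$ and $H_{nn}$. Choose these two so that the Schur complement of $H$ on $\{0,n\}$ has zero diagonal. By (S.2), its off-diagonal entry is $(-1)^{n-1}\theta_\ell$. So this Schur complement is constant in time, and differentiating it gives
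$$x^\top\dot Hx=0\quad\text{whenever }(Hx)_k=0\text{ for }0<k<n.\tag{S.8}$$

For $k=n-1,\dots,1$ in turn, eliminate $x_{k+1}$ from the form $-x^\top\dot Hx$ by substituting
$$x_{k+1}=\{(Hx)_k-H_{kk}x_k-H_{k,k-1}x_{k-1}\}/H_{k,k+1}.$$
At each step, the terms containing $x_{k+1}$ involve only $x_k$ and $x_{k+1}$. They become a multiple of $(Hx)_k$, which we set aside, plus a quadratic form in $x_{k-1}$ and $x_k$. The result is
$$-x^\top\dot Hx=2\sum_{k=1}^{n-1}(Hx)_k\,\beta_k(x_{k-1},x_k,x_{k+1})+q(x_0,x_1),$$
with $\beta_k$ linear and $q$ quadratic. The vectors in (S.8) take arbitrary values of $(x_0,x_1)$, so $q=0$. The coefficients of $\beta_k$ are integrable, because the edge weights are continuous and nonzero.

*Step 2: the core.* Let $H_\ell$ be the matrix of chain $\ell$, and let $x_\ell$ list the coordinates of $x$ along it. For some functions $w_i(t)$,
$$x^\top\tilde\Omega x=\sum_\ell x_\ell^\top H_\ell x_\ell+\sum_{i\in\mathcal J}w_ix_i^2.$$
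Minimize over the interior coordinates. The left side becomes $x_{\mathcal J}^\top\Sigma_{\mathcal J\mathcal J}^{-1}x_{\mathcal J}$, and chain $\ell$ contributes $\pm2\theta_\ell x_{v_0}x_{v_n}$. Both are constant in time, so each $w_i$ is constant.

Define $(\tilde Bx)_{v_k}=\beta_k(x_{v_{k-1}},x_{v_k},x_{v_{k+1}})$ at interior nodes, and $(\tilde Bx)_i=0$ at junctions. Then $\tilde B$ has range one, and Step 1 shows that it satisfies (S.7).

*Step 3: the attached trees.* Let $\dot y_{\mathcal C}=\tilde By_{\mathcal C}$, with $y_{\mathcal C}(0)\sim N\{0,\Sigma_{\mathcal C\mathcal C}(0)\}$. The law $N\{0,\Sigma(t)\}$ factorizes into its core marginal and the regression of each other node $a$ on its parent $a^-$. It is therefore the law of the vector obtained by setting
$$y_a=\gamma_a(t)y_{a^-}+\sigma_a(t)z_a.$$
Here the $z_a$ are fixed standard normal variables, independent of each other and of the core, and $\gamma_a$ and $\sigma_a>0$ are absolutely continuous. Then
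$$\dot y_a=\gamma_a\dot y_{a^-}+\dot\gamma_ay_{a^-}+(\dot\sigma_a/\sigma_a)(y_a-\gamma_ay_{a^-}).$$
By induction, the velocity of a node at depth $k$ is linear in the coordinates within distance $k+1\le r$. Thus $\dot y=By$ for an integrable $B$ of range $r$, and Lemma 1 applies. ∎

### S6. Proof of Theorem 5

*Part (a).* The constant $C$ may change from line to line. Write $\Omega=\Omega_0+\Omega_1$, where $\Omega_0$ retains the diagonal and the edges of $\Gamma$. Each row of $\Omega_1$ has Euclidean norm at most $M\epsilon$. Also, $\|\Omega_0\|\le C$, and the edge entries of $\Omega_0$ have modulus at least $\delta/M$.

Put $\mathcal D(B)=\Omega_0B+B^\top\Omega_0$. By (2.1),
$$-\dot\Omega=\mathcal D(A+Q\Omega_0/2)+N,\qquad N=\Omega_1A+A^\top\Omega_1+\Omega_1Q\Omega+\Omega_0Q\Omega_1.\tag{S.9}$$
In the entrywise maximum norm, $\|N\|_{\max}\le C\Lambda\epsilon$ and $\|\dot\Omega\|_{\max}\le C\Lambda$.

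We remove the outer entries of a matrix $B$ one distance at a time. Let $B$ have range $k\le r$, and put $\Delta=\mathcal D(B)$. By the girth assumption, every path of length at most $r+1$ is the unique shortest path between its ends.

Suppose first that $k\ge2$. Consider a pair $a,b$ at distance $k-1$, listed in a fixed order. Let $a'$ and $b'$ extend the path between them beyond $a$ and $b$, respectively. Then
$$\frac{B_{ab'}}{\Omega_{bb'}}+\frac{B_{ba'}}{\Omega_{aa'}}=g_{a'b'},\qquad g_{a'b'}=\frac{\Delta_{a'b'}}{\Omega_{aa'}\Omega_{bb'}}.\tag{S.10}$$
Fix one pair of extensions $a_0,b_0$, and set $K_{ab}=-K_{ba}=B_{ab_0}/\Omega_{bb_0}$. Doing this for all such pairs, with zeros elsewhere, defines an antisymmetric matrix $K$. Hence $\mathcal D(K\Omega_0)=0$. By (S.10), the entries of $B-K\Omega_0$ at distance $k$ are
$$(B-K\Omega_0)_{ab'}=\Omega_{bb'}(g_{a_0b'}-g_{a_0b_0}),\qquad(B-K\Omega_0)_{ba'}=\Omega_{aa'}g_{a'b_0}.$$

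For $k=1$, take $K=0$. Equation (S.10) holds with $a=b$ for any two distinct neighbors of $a$. For each neighbor $b_1$, fix two further neighbors $b_2$ and $b_3$. Then
$$B_{ab_1}=\Omega_{ab_1}(g_{b_1b_2}+g_{b_1b_3}-g_{b_2b_3})/2.$$

In both cases, the right sides define a linear map $\mathcal P_k$ on symmetric matrices $\Delta$. It reads only entries at distance $k+1$, and its values are supported at distance $k$. When $\Delta=\mathcal D(B)$, the matrix $B-K\Omega_0-\mathcal P_k\Delta$ has range $k-1$.

Set $\Pi_k\Delta=\Delta-\mathcal D(\mathcal P_k\Delta)$ and $\Pi=\Pi_1\cdots\Pi_r$. Then $\Pi$ fixes all symmetric matrices of range one. For $B$ of range $r$, it maps $\mathcal D(B)$ to $\mathcal D(D)$ for some diagonal $D$. As operators in the maximum norm, each $\Pi_k$ is bounded by $C$ and each $\dot\Pi_k$ by $C\Lambda$.

Let $X_t$ be the differential of $\rho^{ij}$ at $\Omega_0(t)$, composed with $\Pi$. The differential vanishes on $\mathcal D(D)$, because rescaling does not affect partial correlations. Applying $X_t$ to (S.9) gives
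$$\dot\rho^{ij}=X_t(\dot\Omega_0)=-X_t(\dot\Omega_1)-X_t(N)=-\frac d{dt}X_t(\Omega_1)+\dot X_t(\Omega_1)-X_t(N).$$
The functionals $X_t$ and $\dot X_t$ are bounded by $C^r$ and $C^r\Lambda$. Integration proves part (a).

*Part (b).* Put $\Sigma^*=(\Omega^*)^{-1}$, $q=1-M^{-2}$ and $\gamma=\Lambda/M$. The matrix
$$S_r=M^{-1}\sum_{k=0}^{r-1}(I-\Omega^*/M)^k$$
has range $r-1$, with $\|S_r\|\le M$ and $\|S_r-\Sigma^*\|\le Mq^r$. Take the linear Gaussian diffusion with
$$A=-\tfrac12S_r\dot\Omega^*-\tfrac12\gamma\Omega^*,\qquad Q=\gamma I,\qquad\Sigma(0)=\Sigma^*(0).$$
It satisfies C1 and C2 and has speed at most $\Lambda$. Moreover, $A+A^\top\preceq-\{\gamma/(2M)\}I$.

The error $Y=\Sigma-\Sigma^*$ solves $\dot Y=AY+YA^\top+F$ with $Y(0)=0$, where $F$ is the symmetric part of $(\Sigma^*-S_r)\dot\Omega^*\Sigma^*$. Since $\|F\|\le M^2Lq^r$, variation of constants gives
$$\|Y\|\le2M^4Lq^r/\Lambda\le1/(2M).$$
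Hence $\|\Omega\|\le2M$ and $\|\Omega-\Omega^*\|\le2M^2\|Y\|$, as required. ∎

### S7. Proof of Theorem 6

Fix a time at which the forward equation holds and $\mu=\mu_t$ is nondegenerate. The score $\partial_t\log\mu_t$ is a sum of edge functions, because each $\log\mu_t$ lies in that linear space. By the forward equation, it also equals $\sum_SF_S$, where $\mu F_S$ is the net probability flow from the term for $S$. Each $F_S$ depends only on the coordinates in $\bar S$, the set $S$ together with its neighbors. Also,
$$\mathrm E_\mu(F_S\mid x_{S^c})=0.\tag{S.11}$$

*Step 1: localization.* Fix an edge $ij$. The nodes within distance $2r+3$ of $\{i,j\}$ induce a tree $T$. Call the components of $T\setminus\{i,j\}$ *branches*. Each branch has a *root*, namely the node $i$ or $j$ to which it is attached.

Let $F$ be the sum of the $F_S$ with $d(S,\{i,j\})\le r+2$. It depends only on $x_T$, and none of these sets $S$ contains a leaf of $T$.

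For any other $S$, the set $\bar S$ has diameter at most $r+2$ and lies at distance at least $r+2$ from $\{i,j\}$. It meets at most one branch. Otherwise, two of its nodes would be joined by a path in $T$ of length between $2r+4$ and $4r+7$, and also by a path of length at most $r+2$. This would give a cycle of length at most $5r+9$.

Fix the coordinates outside $T$, and let $\nu$ be the conditional law of $x_T$. It is a nondegenerate Markov field on $T$. Since $F$ is the score minus the remaining $F_S$, we can write
$$F=f_0(x_i,x_j)+\sum_\beta f_\beta(x_{\mathrm{root}(\beta)},x_\beta),$$
where $\beta$ runs over the branches. Moving conditional means into $f_0$, we arrange that $\mathrm E_\nu(f_\beta\mid x_{\mathrm{root}(\beta)})=0$. Given $(x_i,x_j)$, the branches are independent, and each depends only on its root. By (S.11), $F$ is orthogonal under $\nu$ to every function of the leaves.

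*Step 2: three views.* Choose branches 1 and 2 at $i$, branches 3 and 4 at $j$, and one leaf in each. The transition matrix from root to leaf is a product of nonsingular matrices. So for each state $z$ there is a unique function $h_\beta^z$ of the chosen leaf with
$$\mathrm E_\nu(h^z_\beta\mid x_{\mathrm{root}(\beta)})=1\{x_{\mathrm{root}(\beta)}=z\}.$$
By uniqueness, $\sum_zh_\beta^z=1$. Define
$$D_\beta(z,w)=\mathrm E_\nu(f_\beta h^z_\beta\mid x_{\mathrm{root}(\beta)}=w),$$
so that $\sum_zD_\beta(z,w)=0$. The matrix $\pi(z,w)=\nu(x_i=z,x_j=w)$ is nonsingular, with positive entries.

For $z\ne z'$ and every $w$,
$$0=\mathrm E_\nu(Fh_1^zh_2^{z'}h_3^w)=D_1(z,z')\pi(z',w)+D_2(z',z)\pi(z,w).$$
All other terms vanish, because they contain the factor $1\{x_i=z\}1\{x_i=z'\}$. The rows of $\pi$ are linearly independent, so $D_1(z,z')=0$. Since the columns of $D_1$ sum to zero, $D_1=0$. The same argument with branches 3, 4 and 1 gives $D_3=0$. Finally,
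$$0=\mathrm E_\nu(Fh_1^zh_3^w)=f_0(z,w)\pi(z,w).$$
Thus $\mathrm E_\nu(F\mid x_i,x_j)=f_0=0$.

*Step 3: conclusion.* This holds for all values of the coordinates outside $T$. So $F$ is orthogonal under $\mu$ to every function of $(x_i,x_j)$. The remaining $F_S$ have the same property by (S.11). The score is therefore orthogonal to every edge function, hence to itself, and it vanishes.

The matrix $\{\mu_t(x)\}_{x_a,x_b}$, with the other coordinates fixed, equals $\psi_{ab}$ up to positive row and column scalings. So the set of times at which $\mu_t$ is nondegenerate is open. We have shown that $\mu_t$ is constant on each component of this nonempty set. By continuity, such a component is also closed, and it equals $[0,1]$. ∎

## References

[1] Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* **37**, 3099-3132.

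[2] Bai, L. and Wu, W. (2023). Time-varying correlation network analysis of non-stationary multivariate time series with complex trends. *arXiv:2302.05158.*

[3] Boege, T., Drton, M., Hollering, B., Lumpp, S., Misra, P. and Schkoda, D. (2024). Conditional independence in stationary diffusions. *arXiv:2408.00583.*

[4] Chang, J. T. (1996). Full reconstruction of Markov models on evolutionary trees: Identifiability and consistency. *Math. Biosci.* **137**, 51-73.

[5] Dubrovin, B. A., Krichever, I. M. and Novikov, S. P. (1976). The Schrödinger equation in a periodic field and Riemann surfaces. *Soviet Math. Dokl.* **17**, 947-951.

[6] Friston, K. J., Harrison, L. and Penny, W. (2003). Dynamic causal modelling. *NeuroImage* **19**, 1273-1302.

[7] Kolar, M. and Xing, E. P. (2009). Sparsistent estimation of time-varying discrete Markov random fields. *arXiv:0907.2337.*

[8] Krichever, I. M. and Novikov, S. P. (1999). Trivalent graphs and solitons. *Russian Math. Surveys* **54**, 1248-1249.

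[9] Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* **18**, 95-138.

[10] Lacker, D., Ramanan, K. and Wu, R. (2021). Locally interacting diffusions as Markov random fields on path space. *Stochastic Process. Appl.* **140**, 81-114. arXiv:1911.01300.

[11] Lu, J., Kolar, M. and Liu, H. (2018). Post-regularization inference for time-varying nonparanormal graphical models. *J. Mach. Learn. Res.* **18**(203), 1-78.

[12] Lubotzky, A., Phillips, R. and Sarnak, P. (1988). Ramanujan graphs. *Combinatorica* **8**, 261-277.

[13] Malioutov, D. M., Johnson, J. K. and Willsky, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* **7**, 2031-2064.

[14] Manakov, S. V. (1976). The method of the inverse scattering problem, and two-dimensional evolution equations. *Uspekhi Mat. Nauk* **31**(5), 245-246.

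[15] Mogensen, S. W. and Hansen, N. R. (2022). Graphical modeling of stochastic processes driven by correlated noise. *Bernoulli* **28**, 3023-3050.

[16] Vaikuntanathan, S. and Jarzynski, C. (2008). Escorted free energy simulations: Improving convergence by reducing dissipation. *Phys. Rev. Lett.* **100**, 190601.

[17] van Enter, A. C. D., Fernández, R., den Hollander, F. and Redig, F. (2002). Possible loss and recovery of Gibbsianness during the stochastic evolution of Gibbs measures. *Comm. Math. Phys.* **226**, 101-130.

[18] Xue, L., Shu, X. and Qu, A. (2020). Time-varying estimation and dynamic model selection with an application of network data. *Statist. Sinica* **30**. doi:10.5705/ss.202017.0218.

[19] Zhou, S., Lafferty, J. and Wasserman, L. (2010). Time varying undirected graphs. *Machine Learning* **80**, 295-319.
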